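# Wasserstein Parallel Trends Across Many Periods: Sharp Identified Sets and a Critical Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

If classical parallel trends holds between consecutive periods, it holds between any two dates. We ask what remains of this property under the Wasserstein Parallel Trends assumption of Saidi, Mena, Wasserman and Gunsilius. Suppose that the assumption holds exactly in every period, but that only the first and last dates are observed. For smooth densities in dimension $d\ge2$, we determine the closure of the set of possible counterfactuals and find a sharp dichotomy. Let the Jacobians of the one-period transport maps have eigenvalues in $[\alpha,\beta]$ along the geodesic joining the two groups. If $(\beta-\alpha)^2\le4(\alpha+\beta)$, the closure is a Wasserstein ball around the control, intersected with the constraint of parallel means. Otherwise it contains every distribution with a parallel mean. The only exception occurs when the groups start as translates of each other. It follows that the mean is essentially the only continuous statistic that inherits parallel trends. For Gaussians in continuous time, we show that arbitrarily small fluctuations of the control already produce this loss of identification.

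## 1 Introduction

Populations are usually observed less often than they change. A cell culture may be sequenced a few times over several months, and an income distribution may be surveyed once a decade. An assumption about the dynamics of such systems is therefore useful mainly through what it implies at the dates of observation. For classical Difference-in-Differences (DiD) this causes no difficulty, because equal increments add up to equal long differences.

Saidi et al. (2026) recently proposed a distributional assumption, *Wasserstein Parallel Trends*, under which the untreated velocity of the treated group is the parallel transport of the control velocity. They prove that it implies parallel trends for the means. In one dimension it reduces to the quantile DiD model discussed by Athey and Imbens (2006), which also adds up over time. In higher dimensions Wasserstein space is curved, and the counterfactual may depend on the route taken by the control. This raises the question that we study: *if Wasserstein Parallel Trends holds in every period, what does it imply about the first and last dates?*

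Our main result, Theorem 2, gives a complete answer up to $W_2$-closure. Below an explicit critical step size there are exactly two implications: the means are parallel, and the Wasserstein distance between the groups does not increase. Above that size only the first survives. When compression is unrestricted, the critical value is a stretch factor of $4$ per period. The proof combines a sharp comparison inequality with a controllability argument. The key observation is that dilating the control leaves the displacement between the groups unchanged, which reduces the nonlinear problem to a linear one.

The closest earlier results are those of Saidi et al. (2026). We obtain a converse to their theorem on means, and a distance bound with constant one where their one-step estimate on the torus has a constant larger than one. Zhou et al. (2025) use the same composition of logarithm, parallel transport and exponential on Riemannian manifolds. Roth and Sant'Anna (2023) study the sensitivity of parallel trends to the scale of the outcome, and Rambachan and Roth (2023) obtain identified sets by allowing parallel trends to fail. Here the assumption holds exactly, and the loss of identification comes from unobserved dates.

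On the geometric side, our inequality follows the idea of Berger's (1962) length comparison, which stops at the first focal point. Ours continues past focal points to the sharp threshold. Abdelgalil and Georgiou (2024) show that a loop of Gaussian laws can rotate the particles of one population, whereas we steer the law of a second population. Martin (2026) proves contraction estimates on Wasserstein space for synchronous couplings of stochastic flows, rather than parallel ones. Our controllability proof uses the Lie saturation method of Jurdjevic and Kupka (1981). To our knowledge, neither the identified set nor the threshold has been considered before.

Section 2 fixes the setting. Section 3 analyzes one period, and Section 4 determines the identified set. Appendix A develops the controllability theory, and Appendix B contains the remaining proofs.

## 2 Setup and Background

Throughout, $d\ge2$ and $m(\nu)$ denotes the mean of $\nu$.

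### 2.1 Optimal Transport

Let $\mathcal M$ be the set of probability measures $\nu$ whose support $\Omega_\nu\subset\mathbb R^d$ is a smoothly embedded closed ball and whose density is smooth and positive on $\Omega_\nu$. Let $\mathcal M_c\subset\mathcal M$ consist of those with uniformly convex support. This class is $W_2$-dense in $\mathcal P_2(\mathbb R^d)$.

We call $T=\nabla\varphi$, with $\varphi\in C^\infty(\Omega_\nu)$, a *regular map* if, for some $c>0$,
$$\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle\ge c|x-y|^2\qquad\text{for all }x,y\in\Omega_\nu.\tag{1}$$
We then call $(\nu,T_\#\nu)$ a *regular pair*. By Caffarelli (1996) and Urbas (1997), the Brenier map between two elements of $\mathcal M_c$ is a smooth diffeomorphism of the closed supports. Any two such measures therefore form a regular pair.

**Lemma 1 (Regular maps).** *Let $T$ be regular on $\Omega=\Omega_\nu$.*

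*(a) $T$ is an embedding and is the Brenier map from $\nu$ to $T_\#\nu$. If $F,F'$ are nonzero nonnegative combinations of $\mathrm{id}$ and $T$, then $F'\circ F^{-1}$ is regular.*

*(b) A smooth gradient field $\tilde T$ on $F(\Omega)$ is regular whenever the smooth maps $F$ and $\tilde T\circ F$ are sufficiently $C^1$-close to $\mathrm{id}$ and $T$, respectively.*

The proof is in Appendix B.1.

### 2.2 Parallel Transport

**The Tangent Space.** Fix $\nu\in\mathcal M$. Unmarked norms and inner products of fields are those of $L^2(\nu;\mathbb R^d)$. The tangent space at $\nu$ is $V=\nabla H^1(\Omega_\nu)$. We write $P$ for the orthogonal projection onto $V$, and $P^\perp=I-P$. For a smooth embedding $F$, composition with $F$ identifies the tangent space at $F_\#\nu$ with
$$V_F=DF^{-\top}V\subset L^2(\nu;\mathbb R^d).$$
Let $P_F$ be the orthogonal projection onto $V_F$.

**Parallel Fields.** A tangent field $v_s$ along a geodesic with velocity $u_s$ is parallel if $\partial_sv_s+Dv_s\,u_s$ is orthogonal to the tangent space (Ambrosio and Gigli, 2008; Gigli, 2012). Write the geodesic as $(F_s)_\#\nu$, with $F_s$ affine in $s$ and $F_1\circ F_0^{-1}$ regular. In terms of $w_s=v_s\circ F_s$, the condition becomes
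$$w_s\in V_{F_s},\qquad P_{F_s}\dot w_s=0.\tag{2}$$
Solutions have constant norm and are therefore unique. The resulting isometry is denoted by $\operatorname{PT}$.

**Lemma 2 (Smooth dependence).** *Let $k\ge0$ be an integer.*

*(a) Along a smooth finite-dimensional family of embeddings, $P_F$ varies smoothly in the operator norm of $H^k(\Omega_\nu;\mathbb R^d)$.*

*(b) With $P_s=P_{F_s}$, the solution of (2) is $w_s=U_sw_0$, where $\dot U_s=[\dot P_s,P_s]U_s$ and $U_0=I$. It satisfies $\dot w_s=\dot P_sw_s$.*

*(c) If $F_\varepsilon=\mathrm{id}+\varepsilon u+O(\varepsilon^2)$ is a smooth family and $u$ is a gradient, then*
$$\partial_\varepsilon P_{F_\varepsilon}\big|_{\varepsilon=0}=-P^\perp Du\,P-P\,Du\,P^\perp .$$

The equation in (b) is due to Kato (1950), and the proof is in Appendix B.1.

We record two consequences of (2). First, a fixed field that lies in every $V_{F_s}$ is parallel. This applies to constants, so parallel transport preserves the mean of a field. Second, if every $F_s$ is regular, then $F_s^{-1}$ is a gradient, and hence
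$$w_s=\mathrm{id}\quad\text{is parallel.}\tag{3}$$
For gradient fields $u,v$, the identity $Du\,v+Dv\,u=\nabla\langle u,v\rangle_{\mathbb R^d}$ also gives
$$P^\perp(Du\,v)=-P^\perp(Dv\,u).\tag{4}$$

### 2.3 Wasserstein Parallel Trends

Fix $0\le\alpha<1<\beta\le\infty$.

**Definition 1 (Steps).** Let $(\nu,\mu)$ be a regular pair with geodesic $(\gamma_s)_{s\in[0,1]}$, and let $G$ be a regular map on $\Omega_\nu$. Set
$$v_s=\operatorname{PT}_{\nu\to\gamma_s}(G-\mathrm{id}),\qquad G_s=\mathrm{id}+v_s,\qquad \nu'=G_\#\nu,\qquad\mu'=(G_1)_\#\mu .$$
We call $(\nu,\mu)\to(\nu',\mu')$ an *$(\alpha,\beta)$-step* if $(\nu',\mu')$ is a regular pair and every $G_s$ is regular with $\alpha I\preceq DG_s\preceq\beta I$.

Every step satisfies $\mathbf{log}_\mu\mu'=\operatorname{PT}_{\nu\to\mu}(\mathbf{log}_\nu\nu')$, which is one period of Wasserstein Parallel Trends. In particular,
$$m(\mu')-m(\nu')=m(\mu)-m(\nu).\tag{5}$$
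The bounds $\alpha,\beta$ limit the deformation in one period, both of the two groups and of the populations that interpolate between them. Steps are preserved by a common dilation of all four measures, and by a common translation of $\mu$ and $\mu'$.

We call $(\alpha,\beta)$ *subcritical* if $\beta<\infty$ and
$$(\beta-\alpha)^2\le4(\alpha+\beta),$$
and *supercritical* otherwise. Thus $(0,\beta)$ is subcritical exactly when $\beta\le4$. The ratio of the two sides is the constant in the reverse Cauchy–Schwarz inequality of Shisha and Mond (1967).

## 3 The Gap Between Parallel Trends

We refer to $W_2(\nu,\mu)$ as the *gap*. In this section we find exactly when a step can increase it.

### 3.1 A Comparison Inequality

**Theorem 1 (Monotonicity of the gap).** *Every $(\alpha,\beta)$-step satisfies $W_2(\nu',\mu')\le W_2(\nu,\mu)$ if and only if $(\alpha,\beta)$ is subcritical.*

*Proof of sufficiency.* Let $u_s$ be the velocity of $\gamma_s$, and put $M_s=DG_s$ and $n_s=\partial_sv_s+Dv_s\,u_s$. Since $v_s$ is parallel, $n_s$ is orthogonal to gradients in $L^2(\gamma_s)$. The field $M_su_s-n_s=u_s-\partial_sv_s$ has a symmetric Jacobian, so it is a gradient. Hence, in $L^2(\gamma_s)$,
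$$\langle u_s,n_s\rangle=0,\qquad\langle M_su_s,n_s\rangle=\|n_s\|^2 .$$

The curve $(G_s)_\#\gamma_s$ joins $\nu'$ to $\mu'$ and has velocity $(u_s+n_s)\circ G_s^{-1}$. For every smooth $\phi$,
$$\int\langle\nabla\phi\circ G_s,M_sn_s\rangle\,d\gamma_s=\int\langle\nabla(\phi\circ G_s),n_s\rangle\,d\gamma_s=0 .$$
Thus $(u_s+n_s-cM_sn_s)\circ G_s^{-1}$ solves the same continuity equation for every $c\in\mathbb R$. Its squared norm is
$$\|u_s\|^2-2c\|n_s\|^2+\|(I-cM_s)n_s\|^2 .$$
Take $c=2/(\alpha+\beta)$, so that $\|I-cM_s\|_{\rm op}\le(\beta-\alpha)/(\alpha+\beta)$. The Benamou–Brenier formula gives
$$W_2^2(\nu',\mu')\le W_2^2(\nu,\mu)-\frac{4(\alpha+\beta)-(\beta-\alpha)^2}{(\alpha+\beta)^2}\int_0^1\|n_s\|_{L^2(\gamma_s)}^2\,ds .\qquad\square$$

Necessity is proved in Section 3.3.

### 3.2 Linearization at Small Gaps

A *chain* from $\nu$ to $\nu'$ is a finite sequence $\mathbf G=(G^1,\dots,G^N)$ of regular maps that successively push $\nu$ to $\nu'$ and satisfy the strict bounds $\alpha I\prec DG^i\prec\beta I$. For a single map $G$ and a gradient field $u$, define
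$$J_Gu=\Big(P_G\big(u+P^\perp(DG\,u)\big)\Big)\circ G^{-1}.\tag{6}$$
For a chain, put $J_{\mathbf G}=J_{G^N}\cdots J_{G^1}$.

**Proposition 1 (Linearized dynamics).** *Fix a chain $\mathbf G$ from $\nu$ to $\nu'$ and a smooth gradient field $u$. For small $\varepsilon>0$, the chain generates $N$ consecutive $(\alpha,\beta)$-steps from $(\nu,(\mathrm{id}+\varepsilon u)_\#\nu)$ to $(\nu',(\mathrm{id}+\varepsilon\tilde u_\varepsilon)_\#\nu')$. Here $\tilde u_\varepsilon$ is a smooth gradient field, and $\tilde u_\varepsilon\to J_{\mathbf G}u$ in $C^1$ as $\varepsilon\to0$.*

The proof is in Appendix B.2.

### 3.3 Example: Ellipsoids

The operator (6) can be computed exactly on ellipsoids.

**Lemma 3.** *There are $\nu,\nu'\in\mathcal M_c$ and a one-map chain $G$ between them such that the ratios $\|J_Gz\|_{L^2(\nu')}/\|z\|$, over nonzero smooth mean-zero gradients $z$, cover an interval $[1-\delta,1]$ with $\delta>0$. In the supercritical case there is another choice for which they cover $[1,1+\delta]$.*

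*Proof.* Let $\nu$ be uniform on $\{\sum_ix_i^2/\sigma_i^2\le1\}$. Let $G(x)=Mx$, where $M=\operatorname{diag}(a,b,1,\dots,1)$ and $\alpha<a<b<\beta$. Take unit fields
$$u\propto(x_2,x_1,0,\dots,0),\qquad w\propto(\sigma_1^2x_2,-\sigma_2^2x_1,0,\dots,0).$$
The field $u$ is a gradient. The field $w$ is divergence free and tangent to the boundary, so $w\perp V$. Multiplication by $M$ preserves their span and has eigenvalues $a,b$ there. Put
$$\kappa=\langle Mu,w\rangle\ne0,\qquad\tau=\langle Mw,w\rangle=\frac{a\sigma_1^2+b\sigma_2^2}{\sigma_1^2+\sigma_2^2}.$$
Then $P^\perp Mu=\kappa w$ and $\|Mw\|^2=(a+b)\tau-ab$. The same plane is spanned by $M^{-1}u\in V_G$ and $Mw\perp V_G$, so $P_G$ acts on it by removing the component along $Mw$. Therefore
$$\|J_Gu\|_{L^2(\nu')}^2=1+\kappa^2\left(1-\frac{(1+\tau)^2}{(a+b)\tau-ab}\right).\tag{7}$$
This is less than one for $a,b$ near $1$.

In the supercritical case, choose $a,b$ with $(b-a)^2>4(a+b)$. Then $b-a>4$, so the semi-axes can be chosen to give $\tau=(a+b)/2-1$. For this value,
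$$(a+b)\tau-ab-(1+\tau)^2=\tfrac14(b-a)^2-(a+b)>0,$$
and (7) exceeds one.

Finally, $J_G(\mathrm{id})=G^{-1}$, so the ratio equals one at $z=\mathrm{id}$. Interpolating between $\mathrm{id}$ and $u$ gives the intervals. $\square$

In the supercritical case, Lemma 3 and Proposition 1 produce a step that increases the gap. This completes the proof of Theorem 1.

## 4 Counterfactuals Across Many Periods

### 4.1 The Identified Set

Suppose that we observe the two baselines $\nu,\mu$ and the terminal control $\nu'$. The *identified set* $\mathcal I_{\alpha,\beta}(\nu,\mu,\nu')$ consists of all $\mu'$ such that finitely many $(\alpha,\beta)$-steps lead from $(\nu,\mu)$ to $(\nu',\mu')$.

If $\mu$ is a translate of $\nu$, parallel transport is a translation, and the identified set is the corresponding translate of $\nu'$. Our main result covers every other case.

**Theorem 2 (The identified set).** *Let $\nu,\nu'\in\mathcal M_c$, and let $(\nu,\mu)$ be a regular pair in which $\mu$ is not a translate of $\nu$. Put $m^*=m(\nu')+m(\mu)-m(\nu)$. The $W_2$-closure of $\mathcal I_{\alpha,\beta}(\nu,\mu,\nu')$ is*
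$$\big\{\mu'\in\mathcal P_2(\mathbb R^d):\ m(\mu')=m^*,\ W_2(\nu',\mu')\le W_2(\nu,\mu)\big\}$$
*if $(\alpha,\beta)$ is subcritical, and it is*
$$\big\{\mu'\in\mathcal P_2(\mathbb R^d):\ m(\mu')=m^*\big\}$$
*if $(\alpha,\beta)$ is supercritical.*

The closure does not shrink as $\alpha,\beta\to1$, and it becomes unbounded as soon as the threshold is crossed. The theorem includes $\nu'=\nu$, where the control shows no net change at all. Since (5) holds under Wasserstein Parallel Trends without any condition on the intermediate maps $G_s$, the second case also describes the unrestricted assumption.

The proof has two ingredients. The first makes any gap small relative to the size of the populations.

**Lemma 4 (Dilation).** *Let $T=\mathrm{id}+u$ be regular on $\Omega_\nu$, and let $L\ge1$. The pairs $(\nu,T_\#\nu)$ and $\big((L\,\mathrm{id})_\#\nu,(L\,\mathrm{id}+u)_\#\nu\big)$ are joined, in either direction, by finitely many $(\alpha,\beta)$-steps.*

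*Proof.* For $\ell\in[1,L]$ and $s\in[0,1]$, put $F_{\ell,s}=\ell\,\mathrm{id}+su=(\ell-s)\mathrm{id}+sT$. By Lemma 1(a), $s\mapsto(F_{\ell,s})_\#\nu$ is the geodesic of a regular pair. In these coordinates, moving the control from scale $\ell$ to scale $\ell'$ has velocity $(\ell'-\ell)\mathrm{id}$, which is parallel by (3). Hence $G_s=F_{\ell',s}\circ F_{\ell,s}^{-1}$. This map is regular by Lemma 1(a). Its Jacobian is $I+(\ell'-\ell)(DF_{\ell,s})^{-1}$, which is uniformly close to $I$ when $|\ell'-\ell|$ is small. A fine subdivision of $[1,L]$ gives the claim. $\square$

The second ingredient is controllability of the linearized dynamics. Fix an integer $k>d/2+1$. Let $\mathcal E_\nu$ be the space of mean-zero gradient fields in $H^k(\Omega_\nu;\mathbb R^d)$, with the $H^k$ norm. It embeds continuously in $C^1$.

**Proposition 2 (Linear controllability).** *Let $\nu,\nu'\in\mathcal M_c$, $u\in\mathcal E_\nu\setminus\{0\}$ and $u'\in\mathcal E_{\nu'}$. In the subcritical case, assume that $\|u'\|_{L^2(\nu')}\le\|u\|_{L^2(\nu)}$. Then $u'$ is an $H^k$-limit of fields $J_{\mathbf G}u$, where $\mathbf G$ ranges over chains from $\nu$ to $\nu'$.*

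Appendix A is devoted to the proof. Approximation in $L^2$ would not suffice, because undoing the dilation requires a regular map.

*Proof of Theorem 2.* Equation (5) and Theorem 1 show that the closure lies in the stated set.

For the converse, translate the treated group so that $m(\mu)=m(\nu)$. This subtracts the same constant from both squared gaps. The Brenier map from $\nu$ to $\mu$ is now $\mathrm{id}+u$, with $u\in\mathcal E_\nu$ smooth and nonzero.

It suffices to approximate targets $\mu'\in\mathcal M_c$, because these are dense in the stated set. Indeed, one can move a target slightly along a geodesic toward $\nu'$, approximate it from $\mathcal M_c$, and recenter. Write the Brenier map from $\nu'$ to such a target as $\mathrm{id}+u'$.

Proposition 2 gives a chain $\mathbf G$ with $J_{\mathbf G}u$ as close to $u'$ in $C^1$ as we wish. Fix this chain. For small $\varepsilon$, the field $\tilde u_\varepsilon$ of Proposition 1 is also $C^1$-close to $u'$, so $\mathrm{id}+\tilde u_\varepsilon$ is regular by Lemma 1(b). Put $L=1/\varepsilon$. Apply Lemma 4, then the steps of Proposition 1 dilated by $L$, and then Lemma 4 in reverse:
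$$\begin{aligned}(\nu,\mu)&\longrightarrow\big((L\,\mathrm{id})_\#\nu,\ (L\,\mathrm{id}+u)_\#\nu\big)\\&\longrightarrow\big((L\,\mathrm{id})_\#\nu',\ (L\,\mathrm{id}+\tilde u_\varepsilon)_\#\nu'\big)\longrightarrow\big(\nu',\ (\mathrm{id}+\tilde u_\varepsilon)_\#\nu'\big).\end{aligned}$$
The last measure lies within $\|\tilde u_\varepsilon-u'\|_{L^2(\nu')}$ of $\mu'$. $\square$

### 4.2 Application: Difference-in-Differences

Theorem 2 shows that the mean is the only statistic to which classical DiD can always be applied under Wasserstein Parallel Trends.

**Corollary 1 (Only the mean has parallel trends).** *Let $\psi:\mathcal P_2(\mathbb R^d)\to\mathbb R$ be $W_2$-continuous. Then $\psi(\mu')-\psi(\mu)=\psi(\nu')-\psi(\nu)$ for every $(\alpha,\beta)$-step if and only if $\psi$ is an affine function of the mean.*

*Proof.* Sufficiency is (5). For necessity, fix $\nu'\in\mathcal M_c$. Let $\nu'_\Delta$ be its translate by $\Delta$, and put $D(\Delta)=\psi(\nu'_\Delta)-\psi(\nu')$. For $\nu,\mu\in\mathcal M_c$, the closure of the identified set contains $\nu'_\Delta$ with $\Delta=m(\mu)-m(\nu)$. Hence $\psi(\mu)-\psi(\nu)=D(m(\mu)-m(\nu))$. Applying this to three measures shows that $D$ is additive. It is continuous and therefore linear, and the density of $\mathcal M_c$ finishes the proof. $\square$

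In the subcritical case, other statistics still satisfy sharp bounds. For example, put $r^2=W_2^2(\nu,\mu)-|m(\mu)-m(\nu)|^2$, and let $\sigma$ be the standard deviation of one coordinate under $\nu'$. Over the closure of the identified set, the counterfactual standard deviation of that coordinate ranges over exactly
$$[\max(\sigma-r,0),\ \sigma+r].$$
The bounds follow from the triangle inequality in $L^2$, and rescaling that coordinate attains every value between them. Computing this interval requires no parallel transport.

**Remark (The projection-free variant).** The genomics experiments of Saidi et al. (2026) omit the Helmholtz projection. At the population level this amounts to $\mu'=(T+G-\mathrm{id})_\#\nu$, where $T$ is the Brenier map from $\nu$ to $\mu$. For this rule, with the bounds imposed on $DG$ alone, the first conclusion of Theorem 2 holds for every $(\alpha,\beta)$. The coupling $(G,T+G-\mathrm{id})_\#\nu$ gives one inclusion. For the other, the dilations of Lemma 4 are unchanged, and Proposition 1 and Lemma 5 below hold with the term $P^\perp(DG\,u)$ deleted from (6). Formula (7) becomes $1-\kappa^2/\|Mw\|^2<1$, and the rest of the proof is identical.

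### 4.3 Example: Gaussians in Continuous Time

The proof of Theorem 2 sends the control through a large dilation. For Gaussians we can show that no large excursion is needed. Call two piecewise smooth curves of nondegenerate Gaussians *parallel* if the velocity of $\mu_t$ is the image under $\operatorname{PT}_{\nu_t\to\mu_t}$ of the velocity of $\nu_t$.

**Theorem 3 (Small fluctuations suffice).** *Along parallel Gaussian curves, $m(\mu_t)-m(\nu_t)$ and $W_2(\nu_t,\mu_t)$ are constant. Conversely, let $(\nu_t,\mu_t)_{t\in[0,1]}$ be continuous curves of nondegenerate Gaussians for which both quantities are constant. Then they are uniform $W_2$-limits of parallel Gaussian curves with exactly the same initial and terminal measures.*

The proof is in Appendix B.3. Thus even uniform knowledge of the whole control path, to any fixed positive accuracy, leaves a full sphere of possible terminal covariances.

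## 5 Conclusion

When intermediate dates are unobserved, Wasserstein Parallel Trends retains parallel means and, below a sharp step size, a non-increasing gap. It retains no other closed restriction on the counterfactual. The point identification of Saidi et al. (2026) is therefore tied to the time grid on which the assumption is imposed.

Our results have three limitations. The number of periods in Theorem 2 is finite but not bounded. The bounds $\alpha,\beta$ concern the whole geodesic between the groups, and not only its endpoints. Finally, we prove that small fluctuations suffice only for Gaussians, and we leave the corresponding statement for general densities open.

## References

- Abdelgalil, M. and Georgiou, T. T. (2024). The holonomy of optimal mass transport: the Gaussian-linear case. arXiv:2408.14707.
- Agmon, S., Douglis, A. and Nirenberg, L. (1959). Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions I. *Comm. Pure Appl. Math.* 12.
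- Agrachev, A. and Sachkov, Y. (2004). *Control Theory from the Geometric Viewpoint.* Springer.
- Ambrosio, L. and Gigli, N. (2008). Construction of the parallel transport in the Wasserstein space. *Methods Appl. Anal.* 15.
- Athey, S. and Imbens, G. (2006). Identification and inference in nonlinear difference-in-differences models. *Econometrica* 74.
- Berger, M. (1962). An extension of Rauch's metric comparison theorem and some applications. *Illinois J. Math.* 6.
- Caffarelli, L. (1996). Boundary regularity of maps with convex potentials II. *Ann. of Math.* 144.
- Gallot, S. (1979). Équations différentielles caractéristiques de la sphère. *Ann. Sci. École Norm. Sup.* 12.
- Gigli, N. (2012). Second order analysis on $(\mathcal P_2(M),W_2)$. *Mem. Amer. Math. Soc.* 216.
- Jurdjevic, V. and Kupka, I. (1981). Control systems subordinated to a group action: accessibility. *J. Differential Equations* 39.
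- Kato, T. (1950). On the adiabatic theorem of quantum mechanics. *J. Phys. Soc. Japan* 5.
- Martin, A. (2026). Curvature condition on the Wasserstein space over a closed Riemannian manifold. arXiv:2611.20989.
- Nagano, T. (1966). Linear differential systems with singularities and an application to transitive Lie algebras. *J. Math. Soc. Japan* 18.
- Otto, F. (2001). The geometry of dissipative evolution equations: the porous medium equation. *Comm. Partial Differential Equations* 26.
- Rambachan, A. and Roth, J. (2023). A more credible approach to parallel trends. *Rev. Econ. Stud.* 90.
- Roth, J. and Sant'Anna, P. (2023). When is parallel trends sensitive to functional form? *Econometrica* 91.
- Saidi, T. L., Mena, G., Wasserman, L. and Gunsilius, F. (2026). Wasserstein parallel transport for predicting the dynamics of statistical systems. arXiv:2603.23736.
- Shisha, O. and Mond, B. (1967). Bounds on differences of means. In *Inequalities*, Academic Press.
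- Simons, J. (1962). On the transitivity of holonomy systems. *Ann. of Math.* 76.
- Takatsu, A. (2011). Wasserstein geometry of Gaussian measures. *Osaka J. Math.* 48.
- Urbas, J. (1997). On the second boundary value problem for equations of Monge–Ampère type. *J. Reine Angew. Math.* 487.
- Zhou, Y., Kurisu, D., Otsu, T. and Müller, H.-G. (2025). Geodesic difference-in-differences. arXiv:2501.17436.

## A Controllability Theory for the Linearized Dynamics

We show that chains approximate every rotation of a plane in $\mathcal E_\nu$. Lemma 3 then supplies the changes of length.

### A.1 Transport Around Loops

Let $\mathcal S(\nu,\nu')$ be the closure of the chain operators $J_{\mathbf G}:\mathcal E_\nu\to\mathcal E_{\nu'}$ in the strong operator topology. Composition is separately continuous in this topology, so these sets are closed under composition.

**Lemma 5.** *If $(\nu,\nu')$ is a regular pair, then $\operatorname{PT}_{\nu\to\nu'}\in\mathcal S(\nu,\nu')$.*

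*Proof.* Let $F_s=\mathrm{id}+su$ generate the geodesic, and put $h=1/N$. For large $N$, the maps $F_{s+h}\circ F_s^{-1}$ with $s=0,h,\dots,1-h$ form a chain. Pulled back to $\Omega_\nu$, the operator (6) for one such map is the restriction to $V_{F_s}$ of
$$P_{s+h}\big(I+hP_s^\perp Du\,(DF_s)^{-1}\big).$$
By Lemma 2(a), $P_{s+h}P_s^\perp=O(h)$ as an operator on $H^k$. The restriction therefore equals $I+h\dot P_s+O(h^2)$, as does the exact transport from $s$ to $s+h$. The product of the $N$ operators differs from $\operatorname{PT}_{\nu\to\nu'}$ by $O(h)$. $\square$

This is an $H^k$ version of the iterated projection argument of Ambrosio and Gigli (2008).

Let $\mathfrak g_\nu$ be the set of bounded operators $B$ on $\mathcal E_\nu$ such that $e^{tB}\in\mathcal S(\nu,\nu)$ for all $t\in\mathbb R$. The Lie product and commutator formulas show that $\mathfrak g_\nu$ is a Lie algebra. It is closed under strong limits of sequences, because such a sequence is uniformly bounded and its exponentials converge strongly. By Lemma 5, conjugation by $\operatorname{PT}_{\nu\to\nu'}$ maps $\mathfrak g_\nu$ onto $\mathfrak g_{\nu'}$.

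From here through Section A.3, $\nu$ is uniform on a centered ellipsoid $\Omega$. For $f\in C^\infty(\Omega)$, put $Q_f=P\,\nabla^2f\,P$. The support of $f$ may meet $\partial\Omega$.

**Lemma 6.** *If $f$ and $g$ have disjoint supports, then $[Q_f,Q_g]\in\mathfrak g_\nu$.*

*Proof.* Let $F_{s,t}=\mathrm{id}+s\nabla f+t\nabla g$. The Jacobians of these maps commute, so $F_{s',t'}\circ F_{s,t}^{-1}$ has a symmetric Jacobian and is a gradient. For small parameters it is regular by Lemma 1(b). The sides of the square $[0,h]^2$ thus give four geodesics, and transport around them lies in $\mathcal S(\nu,\nu)$.

Expanding the equation of Lemma 2(b) to second order, this transport equals
$$I\pm h^2P[\partial_sP_{F_{s,t}},\partial_tP_{F_{s,t}}]P\big|_{s=t=0}+O(h^3)$$
in operator norm, with the sign determined by the orientation. By Lemma 2(c) and $\nabla^2f\,\nabla^2g=0$,
$$P(\partial_sP_F)(\partial_tP_F)P=P\,\nabla^2f\,P^\perp\nabla^2g\,P=-Q_fQ_g .$$
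Traversing the square $N$ times with $h^2=|t|/N$, and letting $N\to\infty$, gives $e^{t[Q_f,Q_g]}$. $\square$

### A.2 Operators of Rank Two

For fields $p,q$, write $(p\wedge q)z=\langle q,z\rangle p-\langle p,z\rangle q$.

Let $\mathcal N(x,y)$ be the symmetric Neumann function of $-\Delta$ on $\Omega$. For interior $y$, it differs from the fundamental solution $\Gamma(x-y)$ by a function that is smooth in both variables, up to the boundary in $x$. Moreover,
$$Pz=\nabla\int_\Omega\langle\nabla_y\mathcal N(\cdot,y),z(y)\rangle\,dy .$$
For interior $y$, a vector $\xi$, and $f$ vanishing near $y$, define
$$h_{y,\xi}=\langle\xi,\nabla_y\mathcal N(\cdot,y)\rangle,\qquad K_f(y)\xi=P\big(\nabla^2f\,\nabla h_{y,\xi}\big).$$
The function $h_{y,\xi}$ is harmonic away from $y$ and has zero normal derivative on $\partial\Omega$. For $c\in\mathbb R$ and $b\in\mathbb R^d$, the field $\nabla^2f\,(cx+b)$ is the gradient of $\langle\nabla f,cx+b\rangle-cf$, which vanishes near $y$. Green's formula gives
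$$\int_\Omega\langle cx+b,\nabla^2f\,\nabla h_{y,\xi}\rangle\,dx=0.\tag{8}$$
In particular, $K_f(y)\xi\in\mathcal E_\nu$. It depends smoothly, in $H^k$, on interior points $y\notin\operatorname{supp}f$.

**Lemma 7.** *If $|\xi|=1$ and $f,g$ vanish near the interior point $y_0$, then $K_f(y_0)\xi\wedge K_g(y_0)\xi\in\mathfrak g_\nu$.*

*Proof.* Let $\eta$ be a smooth function supported in a small interior ball around $y_0$ that avoids the supports of $f$ and $g$. Put $e_\lambda(y)=\lambda^{-2}\eta(y)\cos(\lambda\langle\xi,y\rangle)$. Abbreviate $\mathsf F=Q_f$, $\mathsf G=Q_g$ and $\mathsf E=Q_{e_\lambda}$. By Lemma 6, $\mathfrak g_\nu$ contains
$$\begin{aligned}\big[[\mathsf F,\mathsf E],[\mathsf E,\mathsf G]\big]={}&\mathsf{FE}^2\mathsf G-\mathsf{GE}^2\mathsf F\\&-\mathsf{FEGE}+\mathsf{GEFE}-\mathsf{EFEG}+\mathsf{EGEF}+\mathsf{EFGE}-\mathsf{EGFE}.\end{aligned}\tag{9}$$
We compute the strong limit as $\lambda\to\infty$.

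For a fixed gradient field $z\in H^k$,
$$\mathsf{FE}z=\int K_f(y)\,\nabla^2e_\lambda(y)\,z(y)\,dy .$$
Integrating by parts $k$ times and applying the Riemann–Lebesgue lemma gives $\|\mathsf{FE}z\|_{H^k}=o(\lambda^{-k})$. The same holds for $\mathsf{GE}z$. On the other hand, $\|\mathsf E\|_{H^k\to H^k}=O(\lambda^k)$. Each of the last six terms of (9) applies $\mathsf{FE}$ or $\mathsf{GE}$ to a fixed field and contains only one further factor $\mathsf E$. These terms therefore tend strongly to zero.

By (4), $P^\perp(\nabla^2e_\lambda\,z)=-P^\perp(Dz\,\nabla e_\lambda)\to0$ in $L^2$. Also, $(\nabla^2e_\lambda)^2$ equals $\eta^2\cos^2(\lambda\langle\xi,y\rangle)\xi\xi^\top$ up to a uniform error $O(\lambda^{-1})$. Hence, in $H^k$,
$$\mathsf{FE}^2z=\int K_f\,(\nabla^2e_\lambda)^2z\,dy+o(1)\longrightarrow\frac12\int\eta(y)^2\langle\xi,z(y)\rangle\,K_f(y)\xi\,dy .$$
By the symmetry of $\mathcal N$, we have $\langle\xi,(\mathsf Gz)(y)\rangle=|\Omega|\,\langle K_g(y)\xi,z\rangle_{L^2(\nu)}$ on $\operatorname{supp}\eta$. Thus (9) converges strongly to
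$$\frac{|\Omega|}2\int\eta(y)^2\,\big(K_f(y)\xi\wedge K_g(y)\xi\big)\,dy .$$
Normalizing $\eta^2$ and letting it concentrate at $y_0$ proves the claim. $\square$

For nonzero $p,q\in\mathcal E_\nu$, write $p\sim q$ if $p\wedge q\in\mathfrak g_\nu$. This relation is reflexive and symmetric. To see that it is transitive, suppose that $p\sim z\sim q$ with $\|z\|=1$, and let $p',q'$ be the components of $p,q$ orthogonal to $z$. Then
$$[p\wedge z,z\wedge q]=p'\wedge q',$$
which differs from $p\wedge q$ by a combination of $p\wedge z$ and $z\wedge q$. After adjoining zero, each equivalence class is a closed linear subspace of $\mathcal E_\nu$. We call these subspaces *classes*.

**Lemma 8.** *All the fields $K_f(y)\xi$ lie in a single infinite-dimensional class $\mathcal L_\nu$.*

*Proof.* First, two infinite-dimensional classes $\mathcal L,\mathcal L'$ that are not $L^2$-orthogonal coincide. Indeed, choose $p\in\mathcal L$ and $B=p'\wedge q'$, with $p',q'\in\mathcal L'$, such that $Bp\ne0$. Choose a nonzero $q\in\mathcal L$ orthogonal to $p'$ and $q'$. Then $[B,p\wedge q]=Bp\wedge q$, so $Bp$ lies in both classes.

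By Lemma 7, the space $Y_{y,\xi}=\{K_f(y)\xi:\ f=0\text{ near }y\}$ lies in one class for each interior $y$ and unit $\xi$. The divergence of $K_f(y)\xi$ is a differential operator in $f$ with principal part $\langle\nabla h_{y,\xi},\nabla\Delta f\rangle$. Taking functions with disjoint supports in a region where $\nabla h_{y,\xi}\neq0$ shows that $Y_{y,\xi}$ is infinite-dimensional.

By continuity, nearby parameters $(y,\xi)$ give spaces that are not orthogonal, and hence give the same class. The parameter set is connected because $d\ge2$. $\square$

### A.3 The Annihilator

Let $\zeta$ be a continuous linear functional on $\mathcal E_\nu$ that vanishes on $\mathcal L_\nu$. Define $\theta(z)=\zeta\big(Pz-\int z\,d\nu\big)$ for $z\in H^k(\Omega;\mathbb R^d)$. Then $\theta$ vanishes on fields orthogonal to $V$, and on all fields $\nabla^2f\,\nabla h_{y,\xi}$ with $f=0$ near $y$.

**Lemma 9.** *(a) In the interior of $\Omega$, the distribution $\theta$ is a field of the form $cx+b$.*

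*(b) If $\Omega$ is the unit ball, then $\zeta$ is a multiple of $\langle\mathrm{id},\cdot\,\rangle$.*

*Proof of (a).* Let $Z$ be the interior distribution. It annihilates divergence-free test fields, so $DZ$ is symmetric. Testing against $\nabla^2f\,\nabla h$, where $h=h_{y,\xi}$, and using $\Delta h=0$ gives
$$\langle\nabla\operatorname{div}Z,\nabla h\rangle+DZ:\nabla^2h=0\qquad\text{away from }y.\tag{10}$$

At each interior point $x$, the pairs $(\nabla h_{y,\xi}(x),\nabla^2h_{y,\xi}(x))$ with $y\ne x$ span the space of all pairs consisting of a vector and a traceless symmetric matrix. To see this, suppose that such a pair $(a,C)$ annihilates them. Let $y\to x$ and separate the singular terms by homogeneity. We obtain $\partial_\xi(C:\nabla^2\Gamma)=0$ and $\partial_\xi\langle a,\nabla\Gamma\rangle=0$ away from the origin, for all $\xi$. Thus $\langle Cz,z\rangle/|z|^{d+2}$ and $\langle a,z\rangle/|z|^d$ are constant, which forces $C=0$ and $a=0$.

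Near $x$, finitely many of the equations (10) therefore form a smooth invertible linear system for $\nabla\operatorname{div}Z$ and the traceless part of $DZ$. Both must vanish, so $DZ=cI$ with $c$ constant.

*Proof of (b).* Put $\tilde\theta(z)=\theta(z)-\int_\Omega\langle cx+b,z\rangle dx$. By (8), $\tilde\theta$ vanishes on the same two families of fields as $\theta$. Use polar coordinates $x=r\omega$, and put $t=r-1$.

We show by downward induction on $j$ that $\tilde\theta$ vanishes on all smooth fields that are $O(t^j)$. For $j=k$ this follows from (a), since such fields lie in $H_0^k$. Assume the claim for $j+1$, where $j\ge0$. On fields that are $O(t^j)$, the value of $\tilde\theta$ then depends only on the coefficient of $t^j$, which is a field on the sphere $S$.

Suppose first that this coefficient is a tangential field $X$. Choose a smooth $\chi(r)$ that equals $0$ near $r=0$ and $1$ near $r=1$, and satisfies $\int_0^1\chi(r)(r-1)^jr^{d-2}dr=0$. The smooth field
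$$\chi(r)t^jX-r^{1-d}\Big(\int_1^r\chi(\varrho)(\varrho-1)^j\varrho^{d-2}d\varrho\Big)(\operatorname{div}_SX)\,\omega$$
has leading term $t^jX$. It is divergence free and tangent to $S$, so $\tilde\theta$ vanishes on it.

It remains to treat a normal coefficient $\phi(\omega)\omega$. Up to a constant, the function $h_{0,\xi}$ for the $i$-th coordinate vector is
$$h_i=R(r)\omega_i,\qquad R(r)=\frac{r^{1-d}+(d-1)r}{d}.$$
Here $R(1)=1$ and $R'(r)=(d-1)t+O(t^2)$. Let $f_i$ vanish near the origin and equal $t^{j+1}\omega_i\phi$ near $S$. Then $\nabla^2f_i\,\nabla h_i=O(t^j)$, and the normal part of its coefficient of $t^j$ is
$$(j+1)\Big(j(d-1)\omega_i^2\phi+\langle\nabla_S\omega_i,\nabla_S(\omega_i\phi)\rangle\Big).$$
Since $\sum_i|\nabla_S\omega_i|^2=d-1$ and $\sum_i\omega_i\nabla_S\omega_i=0$, these expressions sum to $(j+1)^2(d-1)\phi$. The functional $\tilde\theta$ vanishes on $\sum_i\nabla^2f_i\,\nabla h_i$, so the induction is complete.

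At $j=0$ we obtain $\tilde\theta=0$ on smooth fields, and hence on $H^k$. The constant $b$ contributes nothing on mean-zero fields. $\square$

### A.4 Proof of Proposition 2

Let $\nu_0$ be uniform on the unit ball. By Lemma 9(b) and the Hahn–Banach theorem, $\mathcal L_{\nu_0}$ contains the hyperplane $\mathcal H$ of fields in $\mathcal E_{\nu_0}$ that are orthogonal to $\mathrm{id}$.

To obtain the last direction, let $A$ be a positive diagonal matrix that is not scalar, and put $\nu_1=A_\#\nu_0$. By (3), $\operatorname{PT}_{\nu_0\to\nu_1}$ maps $\mathrm{id}$ to the field $A^{-1}x$. By Lemma 9(a), this field is not orthogonal to $\mathcal L_{\nu_1}$. Hence the class $\operatorname{PT}_{\nu_1\to\nu_0}\mathcal L_{\nu_1}$ is not contained in $\mathcal H$. Being infinite-dimensional, it meets $\mathcal H$ nontrivially, and so it equals $\mathcal L_{\nu_0}$. It follows that $\mathcal L_{\nu_0}=\mathcal E_{\nu_0}$.

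Thus $\mathcal S(\nu_0,\nu_0)$ contains every plane rotation $e^{t\,p\wedge q}$. Together with Lemma 5, this shows the following for all $\nu,\nu'\in\mathcal M_c$: any element of $\mathcal E_\nu$ can be mapped to any element of $\mathcal E_{\nu'}$ with the same $L^2$ norm by an operator in $\mathcal S(\nu,\nu')$.

Alternating these operators with those of Lemma 3, we can multiply the norm by any finite product of numbers in $[1-\delta,1]$. These products cover $(0,1]$. In the supercritical case we may also use $[1,1+\delta]$, and the products cover $(0,\infty)$. This proves the proposition for $u'\ne0$, and the case $u'=0$ follows by taking a limit. $\square$

## B Proofs of the Remaining Results

### B.1 Proofs of Lemmas 1 and 2

*Lemma 1.* By (1), $T$ is strongly monotone and $DT\succ0$, so $T$ is an embedding. The supremum of the tangent planes of $\varphi$ is a convex extension of $\varphi$, so $T$ is optimal. The inverse has potential $\varphi^*(Tx)=\langle x,Tx\rangle-\varphi(x)$. Its remainder in (1) is that of $\varphi$ with the two points exchanged. Since $T$ is Lipschitz, $T^{-1}$ is regular.

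Nonzero nonnegative combinations of regular maps are regular. After exchanging $F$ and $F'$ if necessary, we have $F'=pF+q\,\mathrm{id}$ with $p,q\ge0$. Then $F'\circ F^{-1}=p\,\mathrm{id}+qF^{-1}$ is regular, and so is its inverse. This proves (a).

For (b), join $x$ to $y$ by a path in $\Omega$ of length at most $C_\Omega|x-y|$. The remainder for $\tilde T$ at $(Fx,Fy)$ is the integral of $\langle\tilde T(Fz)-\tilde T(Fx),dF(z)\rangle$ along this path. As $F\to\mathrm{id}$ and $\tilde T\circ F\to T$ in $C^1$, it differs from the remainder for $T$ by $o(1)|x-y|^2$, uniformly in $x,y$. Hence (1) persists. $\square$

*Lemma 2.* With $A=DF^{-\top}$, we have $P_F=A(PA^\top AP)^{-1}PA^\top$, where the inverse is taken on $V$. Applying $P$, or this inverse, amounts to solving a uniformly elliptic Neumann problem with smooth coefficients. By elliptic regularity, both are bounded in $H^k$. Operator inversion is smooth, which gives (a).

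The equation in (b) gives $U_sP_0=P_sU_0$. Since $P_s\dot P_sP_s=0$, the field $w_s=U_sw_0$ satisfies $\dot w_s=\dot P_sw_s$ and solves (2).

For (c), differentiate $P_{F_\varepsilon}DF_\varepsilon^{-\top}z=DF_\varepsilon^{-\top}z$ for $z\in V$. This gives $\dot Pz=-P^\perp Du\,z$. The formula follows because $\dot P$ is self-adjoint and $P^\perp\dot PP^\perp=0$. $\square$

### B.2 Proof of Proposition 1

We need a standard local form of polar factorization.

**Lemma 10.** *Let $\nu\in\mathcal M$, and let $\Phi_\varepsilon$ be a smooth family of embeddings of $\Omega=\Omega_\nu$ with $\Phi_0=\mathrm{id}$. For small $|\varepsilon|$ there is a smooth family of gradient fields $u_\varepsilon$ with $u_0=0$, $\dot u_0=P\dot\Phi_0$ and $(\mathrm{id}+u_\varepsilon)_\#\nu=(\Phi_\varepsilon)_\#\nu$.*

*Proof.* Extend the density $\rho_\varepsilon$ of $(\Phi_\varepsilon)_\#\nu$ to a neighborhood of $\Omega$, smoothly in $(\varepsilon,x)$. Let $b_\varepsilon$ be a smooth family of defining functions for $\Phi_\varepsilon(\Omega)$, with $\nabla b_0$ equal to the outer unit normal on $\partial\Omega$. We solve for $(f,c)\in(C^{2,1/2}(\Omega)/\mathbb R)\times\mathbb R$ in
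$$\rho_\varepsilon(x+\nabla f)\det(I+\nabla^2f)=(1+c)\rho_0\ \text{ in }\Omega,\qquad b_\varepsilon(x+\nabla f)=0\ \text{ on }\partial\Omega .$$
The linearization at zero is $(f,c)\mapsto(\operatorname{div}(\rho_0\nabla f)-c\rho_0,\ \partial_nf)$. It is an isomorphism onto $C^{0,1/2}(\Omega)\times C^{1,1/2}(\partial\Omega)$, so the implicit function theorem gives solutions $(f_\varepsilon,c_\varepsilon)$.

For small $\varepsilon$ the equation is elliptic and the boundary condition is oblique. Schauder theory (Agmon et al., 1959) then shows that $f_\varepsilon\in C^\infty(\Omega)$, and that the linearization at $f_\varepsilon$ is invertible in every higher Hölder space. The implicit function theorem in those spaces gives joint smoothness in $(\varepsilon,x)$.

The map $\mathrm{id}+\nabla f_\varepsilon$ is an embedding. It sends $\partial\Omega$ into, and hence onto, the connected hypersurface $\partial\Phi_\varepsilon(\Omega)$. Its image is therefore $\Phi_\varepsilon(\Omega)$, and comparing total masses gives $c_\varepsilon=0$. Set $u_\varepsilon=\nabla f_\varepsilon$. Differentiating $\int\phi(x+u_\varepsilon)\,d\nu=\int\phi(\Phi_\varepsilon)\,d\nu$ for smooth $\phi$ gives $\dot u_0=P\dot\Phi_0$. $\square$

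By induction, it suffices to treat one map $G$, starting from $(\nu,(\mathrm{id}+u_\varepsilon)_\#\nu)$ for a smooth family of gradients $u_\varepsilon=\varepsilon u+O(\varepsilon^2)$. Put $v=G-\mathrm{id}$ and $F_{\varepsilon,s}=\mathrm{id}+su_\varepsilon$. Let $w_{\varepsilon,s}$ solve (2) with initial value $v$. By Lemma 2 it is jointly smooth, and by Lemma 2(c) and (4),
$$w_{\varepsilon,s}=v-\varepsilon sP^\perp(Du\,v)+O(\varepsilon^2)=v+\varepsilon sP^\perp(DG\,u)+O(\varepsilon^2).$$
The maps of Definition 1 satisfy $G_s\circ F_{\varepsilon,s}=F_{\varepsilon,s}+w_{\varepsilon,s}\to G$ in $C^1$, uniformly in $s$. For small $\varepsilon$ they are regular by Lemma 1(b). They obey the Jacobian bounds because $G$ obeys them strictly.

The new treated measure is the pushforward of $G_\#\nu$ by
$$\Phi_\varepsilon=(\mathrm{id}+u_\varepsilon+w_{\varepsilon,1})\circ G^{-1}.$$
By Lemma 10 and (6), it is also the pushforward by $\mathrm{id}+u_\varepsilon'$, for a smooth family of gradients $u'_\varepsilon=\varepsilon J_Gu+O(\varepsilon^2)$. This map is regular for small $\varepsilon$, which completes the induction. $\square$

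### B.3 Proof of Theorem 3

By the Gaussian transport formula of Saidi et al. (2026), means and covariances decouple, and the velocity of the mean is unchanged by transport. We may therefore work on the manifold $\mathcal G$ of centered nondegenerate Gaussians. It is simply connected, analytic and totally geodesic. Its tangent vectors are the fields $Ax$ with $A$ symmetric. Its sectional curvature is nonnegative, and it vanishes on the plane spanned by $Ax$ and $Bx$ exactly when $AB=BA$ (Otto, 2001; Takatsu, 2011).

We use three classical theorems.

- *Chow–Rashevskii* (see Agrachev and Sachkov, 2004). If a distribution is bracket generating on a connected manifold, any two points are joined by a piecewise smooth curve tangent to it.
- *Nagano (1966).* The Lie algebra generated by an analytic distribution integrates to a partition of the manifold into leaves. Curves tangent to the distribution stay in one leaf, and the rank of the Lie algebra is the dimension of that leaf.
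- *Berger–Simons* (Simons, 1962). If the restricted holonomy group of a Riemannian manifold is irreducible but not transitive on the unit sphere, the manifold is locally symmetric.

**Transitivity of the holonomy.** The scalar curvature of $\mathcal G$ is positive and is multiplied by $L^{-2}$ under dilation by $L$. It is not constant, so $\mathcal G$ is not locally symmetric.

For irreducibility we use the radial field, as Gallot (1979) does for cones. Suppose that there is a nontrivial parallel orthogonal splitting $V_1\oplus V_2$. Mixed sectional curvatures vanish, so at each point the matrices in $V_1$ commute with those in $V_2$.

If both summands contained non-scalar matrices, say $A$ and $B$, we could diagonalize them simultaneously. Since neither list of eigenvalues is constant, there would be indices with $a_i\ne a_j$ and $b_i\ne b_j$. The $(i,j)$ entry would then vanish on both summands, which is impossible. Hence one summand is the line $\mathbb R\,\mathrm{id}$. Since $\dim\mathcal G\ge3$, it is the same summand at every point. But transport from $\nu$ to $A_\#\nu$, for $A\succ0$, sends $\mathrm{id}$ to $A^{-1}x$, as in (3). This is a contradiction.

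The holonomy is therefore transitive on the unit sphere. By Nagano's theorem, the Levi-Civita horizontal distribution $\mathcal D_0$ on the unit tangent bundle is bracket generating.

**The parallel trends distribution.** Let $\mathcal D=\{(v,\operatorname{PT}_{\nu\to\mu}v)\}$, which is an analytic distribution on $\mathcal G\times\mathcal G$. By the first variation formula, it is tangent to each hypersurface $\Sigma_r=\{W_2(\nu,\mu)=r\}$ with $r>0$. This proves the first assertion of the theorem.

We claim that $\mathcal D$ is bracket generating on $\Sigma_r$. Fix a point $(\nu,\mathbf{exp}_\nu(ru))$ with $\|u\|=1$. The dilation curve of Lemma 4 is tangent to $\mathcal D$, and $\mathcal D$ is invariant under common dilations. By Nagano's theorem, the rank of its Lie algebra at this point equals the rank at $(\nu,\mathbf{exp}_\nu(\varepsilon u))$ for every $\varepsilon\in(0,r]$.

Use the unit tangent vector $(\nu,u)$ as a local coordinate on $\Sigma_\varepsilon$. A curve is tangent to $\mathcal D$ exactly when $\varepsilon\nabla_tu=Y'(0)$. Here $Y$ is the Jacobi field along $s\mapsto\mathbf{exp}_\nu(s\varepsilon u)$ with $Y(0)=\dot\nu$ and $Y(1)=\operatorname{PT}\dot\nu$. By the Jacobi equation, $Y'(0)$ is smooth in all parameters and is $O(\varepsilon^2)$. Hence, in these coordinates, $\mathcal D$ converges smoothly to $\mathcal D_0$ as $\varepsilon\to0$. Bracket generation at a point is an open condition, and the claim follows.

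**Approximation.** If the given curve lies in $\Sigma_r$ with $r>0$, divide it into arcs contained in connected open subsets of $\Sigma_r$ of small diameter. Join the endpoints of each arc within its subset by the Chow–Rashevskii theorem. If $r=0$, approximate the common curve by a piecewise geodesic one. In both cases, approximate the control mean by a piecewise linear curve with the same endpoints, and keep the difference of the means fixed. $\square$
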